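# A Short Convergence Proof for Push-Sum Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tsianos, Lawlor and Rabbat showed that Push-Sum Distributed Dual Averaging converges at rate $O(T^{-1/2})$, with an explicit constant. This note gives a short, self-contained proof of their theorem with the same step sizes and the same constant. Each node is compared directly with a minimizer that already knows the subgradients of the current round. The regret bound for centralized dual averaging, on which earlier proofs rest, is then unnecessary. A single error term remains, and it is bounded by summing one linear identity over the nodes. The argument also repairs a lost factor in the original derivation and applies to delays and time varying protocols.**

## I. Introduction

This note gives a simpler proof of the convergence theorem for Push-Sum Distributed Dual Averaging (PS-DDA), due to Tsianos, Lawlor and Rabbat [1]. PS-DDA runs the distributed dual averaging method of [2] over the Push-Sum protocol [3], so it needs only a column stochastic communication matrix. We prove the theorem for any norm, at every node and at every time horizon, with the published constant. The proof quotes no lemma. About the network it uses only the mixing bound and the lower bound on the weights that are used in [1].

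The earlier proofs known to us, in [1] and in the extensions to unreliable links [4] and delays [5], follow the plan of [2]. They show that the average dual variable performs centralized dual averaging, and they import a regret bound for that method. They also import a Lipschitz bound for the projection. Finally, they estimate the Push-Sum ratio at each node, one matrix entry at a time. Strong convexity is thus used twice: to compare the centralized iterate with its successor, and to compare it with the nodes.

We make two changes.

1. We omit the centralized iterate and compare the nodes with a point that looks one round ahead. The newest subgradients become one more batch that the network has not yet mixed. The regret bound with its second-order term gives way to a one-line telescoping inequality, and strong convexity is used once.
2. We clear the Push-Sum denominator and sum the error over all nodes. The result is a sum of $\ell_1$ distances between probability vectors, which is what the mixing bound controls. Neither the entrywise estimates of ratios nor the recursion for the average dual variable is needed.

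The second change also settles the constant. Substituting [1, (57)] into [1, (43)] produces a factor $n$ that is missing from the third term of [1, (58)]. The printed argument therefore supports $12n$ where the theorem has $8+4n$. Our proof gives $8+4n$.

The individual tools are classical. The telescoping inequality is the "be the leader" argument of Kalai and Vempala [6]. Pairing it with the stability of strongly convex minimizers is standard in online learning [7], including recent decentralized work [8], [9]. Virtual iterates account for missing subgradients in [10], and the unrolling of the Push-Sum recursion appears in [1], [11]. Our contribution is the arrangement that merges the optimization error and the network error of PS-DDA into one estimate.

Sections II and III fix the setting, and Section IV states the theorem. Section V shows that the mixing bound cannot be dropped, and Section VI treats delays and time varying protocols. The proof, in Section VII, depends on neither of those two sections. Section VIII concludes.

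## II. Distributed Dual Averaging

The $n$ nodes of a strongly connected directed graph $G=(V,E)$ seek a solution $x^*$ of

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n h_i(x), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The function $h_i$, held by node $i$, is convex and $L$-Lipschitz on $\mathcal X$ for a norm $\|\cdot\|$. As in [1], [2], the subgradients used by the nodes satisfy $\|g_i\|_*\le L$ in the dual norm.

Let $\psi\ge0$ be 1-strongly convex for $\|\cdot\|$. Dual averaging [12], [2] turns an accumulated subgradient $u$ and a step size $a>0$ into the point

$$\Pi_{\mathcal X}^\psi(u,a)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle u,x\rangle+\frac1a\psi(x)\Big\}. \tag{2}$$

We use strong convexity in the following form. If $x=\Pi_{\mathcal X}^\psi(u,a)$ and $y\in\mathcal X$, then

$$\tfrac12\|x-y\|^2\le a\langle u,y-x\rangle+\psi(y)-\psi(x). \tag{3}$$

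To check this, put $F=a\langle u,\cdot\rangle+\psi$. For $0<\theta<1$, minimality and the definition of strong convexity give

$$0\le F(x+\theta(y-x))-F(x)\le\theta\big(F(y)-F(x)\big)-\tfrac12\theta(1-\theta)\|x-y\|^2 .$$

Divide by $\theta$ and let $\theta\to0$.

## III. Push-Sum Consensus

Communication is described by an irreducible column stochastic matrix $P=(p_{ij})$ that respects $G$. Let $\pi$ be its stationary distribution, let $\pi^*=\min_k\pi_k$, and let $e_k$ be the $k$th coordinate vector. The network enters the theorem through constants $\lambda_2\in[0,1)$ and $c>0$ such that, for all $t\ge0$ and all nodes $k$,

$$\|P^te_k-\pi\|_1\le\sqrt{\lambda_2^t/\pi_k}, \tag{4}$$

$$[P^t\mathbf 1]_k\ge c. \tag{5}$$

The mixing bound (4) is [1, (13)], and it is the only property of $\lambda_2$ used there. Following [13], [14], that paper takes $\lambda_2$ to be the second eigenvalue of the lazy additive reversibilization of $P$. This choice does not satisfy (4) for every $P$, and the theorem can fail when it does not (Section V). We therefore state (4) as a hypothesis and allow any $\lambda_2$ that satisfies it. The Appendix shows that every aperiodic $P$ has such a $\lambda_2$, and that the eigenvalue chosen in [1] works whenever all $p_{ii}\ge1/4$.

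## IV. Push-Sum Distributed Dual Averaging

Starting from $w_i(0)=1$ and $z_i(0)=g_i(0)=0$, the algorithm of [1] iterates

$$w_i(t+1)=\sum_{k=1}^n p_{ik}w_k(t), \tag{6}$$

$$z_i(t+1)=\sum_{k=1}^n p_{ik}z_k(t)+g_i(t), \tag{7}$$

$$x_i(t+1)=\Pi_{\mathcal X}^\psi\Big(\frac{z_i(t+1)}{w_i(t+1)},\,a(t)\Big), \tag{8}$$

where $g_i(t)\in\partial h_i(x_i(t))$ for $t\ge1$. Since $z_i(1)=0$, the value of $a(0)$ has no effect on the iterates, and we set $a(0)=a(1)$. Node $j$ outputs $\hat x_j(T)=\frac1T\sum_{t=1}^Tx_j(t)$.

*Theorem 1 (Tsianos, Lawlor and Rabbat [1]):* In the setting of Sections II and III, let $\psi(x^*)\le R^2$ and put

$$\tau=\frac{1}{\sqrt{\pi^*}\,(1-\sqrt{\lambda_2})},\qquad K=1+\frac{(8+4n)\,\tau}{c},\qquad A=\frac{R}{L\sqrt K}. \tag{9}$$

With step sizes $a(t)=A/\sqrt t$, every node $j$ and every $T\ge1$ satisfy

$$f(\hat x_j(T))-f(x^*)\le\frac{2RL\sqrt K}{\sqrt T}. \tag{10}$$

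## V. A Two-Node Example

The following example shows that the eigenvalue definition of $\lambda_2$ cannot replace hypothesis (4). Take $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$, $h_1(x)=h_2(x)=\max\{2x,-x\}$ and

$$P=\begin{pmatrix}\varepsilon&1-\varepsilon\\1-\varepsilon&\varepsilon\end{pmatrix}.$$

Here $x^*=0$, and we may take $L=2$ and $R=c=1$. The lazy additive reversibilization is $(I+P)/2$, whose second eigenvalue is $\varepsilon$. Use this value as $\lambda_2$ in (9). Both nodes start at $x_i(1)=0$, where we select the subgradients $g_1(1)=2$ and $g_2(1)=-1$.

For $\varepsilon=0$, induction gives $z(t)=(t-1)(2,-1)$ for even $t$ and $z(t)=(t-1)(-1,2)$ for odd $t$. So $x_1(t)$ alternates between $-2A\sqrt{t-1}$ and $A\sqrt{t-1}$. Hence $\hat x_1(T)\sim-A\sqrt T/3$, and $f(\hat x_1(T))\to\infty$.

Now fix a $T$ at which (10) fails. The values $z_i(t)$ are nonzero for $2\le t\le T$, so for small $\varepsilon>0$ the same subgradients are used up to time $T$. By continuity, (10) still fails, although $P$ is now strictly positive.

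## VI. Communication Delays and Time Varying Consensus Protocols

Extensions to delays and changing protocols are outlined in [1] and proved for particular models in [4], [5]. The proof in the next section covers them after a change to one estimate.

Let round $t$ use a column stochastic matrix $P(t)$. To model delays, allow additional relay nodes with $w_i(0)=0$, $z_i(0)=0$ and $g_i\equiv0$. Assume that $w_i(t)\ge c$ at the $n$ computing nodes. Assume also that, for all $t\ge m\ge0$, any two columns of $P(t-1)\cdots P(t-m)$ are within $\gamma_m$ in $\ell_1$ norm, where $\Gamma=\sum_{m\ge0}\gamma_m<\infty$. Then Theorem 1 holds at the computing nodes with $\tau=(1+\Gamma)/2$.

Indeed, (13) and (14) below hold with this product in place of $P^m$. The vector $q=w(t)/n$ is the product applied to the probability vector $w(t-m)/n$, so it is a convex combination of the product's columns. The bracket in (14) is therefore at most $1+\Gamma=2\tau$. This gives (15), and the remaining steps are unchanged.

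## VII. Proof of Theorem 1

For $t\ge1$ define

$$\bar g(t)=\frac1n\sum_{k=1}^ng_k(t),\qquad s(t)=\sum_{r=1}^{t}\bar g(r),\qquad y(t)=\Pi_{\mathcal X}^\psi\big(s(t),a(t-1)\big). \tag{11}$$

The point $y(t)$ uses the same step size as $x_i(t)$, but $s(t)$ includes round $t$.

*Telescoping.* Let $\Phi_0=0$ and $\Phi_t(x)=\langle s(t),x-x^*\rangle+\psi(x)/a(t-1)$, so that $y(t)$ minimizes $\Phi_t$ over $\mathcal X$. Since $\psi\ge0$ and the step sizes do not increase,

$$\langle\bar g(t),y(t)-x^*\rangle\le\Phi_t(y(t))-\Phi_{t-1}(y(t))\le\min_{\mathcal X}\Phi_t-\min_{\mathcal X}\Phi_{t-1}.$$

Summing over $t$ gives

$$\sum_{t=1}^T\langle\bar g(t),y(t)-x^*\rangle\le\Phi_T(x^*)\le\frac{R^2\sqrt T}{A}. \tag{12}$$

*The error term.* Fix $t\ge1$. We omit the argument $t$ and write $a=a(t-1)$. The probability vector $q=w/n=P^t\mathbf 1/n$ is the average of the columns of $P^t$. Unrolling (7) and subtracting $w_is=q_i\sum_{r=1}^t\sum_kg_k(r)$, we obtain

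$$z_i-w_is=\sum_{k=1}^n\Big[-q_i\,g_k(t)+\sum_{m=0}^{t-2}\big([P^m]_{ik}-q_i\big)\,g_k(t-1-m)\Big]. \tag{13}$$

Take norms and sum over $i$:

$$\sum_{i=1}^n\|z_i-w_is\|_*\le L\sum_{k=1}^n\Big[1+\sum_{m=0}^{t-2}\|P^me_k-q\|_1\Big]. \tag{14}$$

The numbers $\delta_m=\sqrt{\lambda_2^m/\pi^*}$ are non-increasing, with $\delta_0\ge1$ and $\sum_{m\ge0}\delta_m=\tau$. By (4), $P^me_k$ is within $\delta_m$ of $\pi$, and $q$ is within $\delta_t\le\delta_{m+1}$ of $\pi$. The bracket in (14) is thus at most $\delta_0+\sum_{m\ge0}(\delta_m+\delta_{m+1})=2\tau$, and

$$\sum_{i=1}^n\|z_i-w_is\|_*\le2nL\tau. \tag{15}$$

Now write (3) for the minimizer $x_i$ tested at $y$, and for the minimizer $y$ tested at $x_i$. When the two are added, the values of $\psi$ cancel. Since $w_i\ge c$,

$$\|x_i-y\|^2\le a\Big\langle\frac{z_i}{w_i}-s,\;y-x_i\Big\rangle\le\frac ac\,\|z_i-w_is\|_*\,\|x_i-y\|.$$

Together with (15), this gives

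$$\sum_{i=1}^n\|x_i-y\|\le\frac{2nL\tau}{c}\,a. \tag{16}$$

*Combining the bounds.* By the Lipschitz property and the subgradient inequality at $x_i$,

$$\begin{aligned}h_i(x_j)-h_i(x^*)&\le L\|x_j-x_i\|+\langle g_i,x_i-x^*\rangle\\&\le\langle g_i,y-x^*\rangle+L\|x_j-y\|+2L\|x_i-y\|.\end{aligned}$$

Average over $i$. The distance terms contribute at most $L(1+2/n)\sum_i\|x_i-y\|$, which by (16) is at most $(2n+4)L^2\tau a/c\le KL^2a/2$. Therefore

$$f(x_j(t))-f(x^*)\le\langle\bar g(t),y(t)-x^*\rangle+\frac{KL^2}{2}\,a(t-1). \tag{17}$$

We have $\sum_{t=1}^Ta(t-1)\le2A\sqrt T$. This is clear for $T=1$, and for $T\ge2$ the sum is at most $A\big(2+\int_1^{T-1}u^{-1/2}\,du\big)=2A\sqrt{T-1}$. Averaging (17) over $t$, and using (12) and the convexity of $f$, we conclude that

$$f(\hat x_j(T))-f(x^*)\le\frac1{\sqrt T}\Big(\frac{R^2}{A}+KL^2A\Big)=\frac{2RL\sqrt K}{\sqrt T}.\qquad\blacksquare$$

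## VIII. Conclusions and Future Work

The convergence theorem for PS-DDA follows from the telescoping sum (12) and the single error bound (16). Looking one round ahead costs only the term $1$ in (14), and this term takes the place of the separate regret analysis. Summing over the nodes yields the constant stated in [1].

The factor $n/c$ comes from bounding one node's error by the total error, and every weight by its smallest possible value. It would be useful to know for which directed networks this factor is necessary.

## Appendix

We verify the two claims about the mixing bound (4) made in Section III. The method is Fill's [13].

Equip $\mathbb R^n$ with the inner product $(u,v)=\sum_iu_iv_i/\pi_i$ and its norm $|\cdot|$. Then $|e_k-\pi|^2=1/\pi_k-1$, and $\|v\|_1\le|v|$ by Cauchy–Schwarz. If $Q$ is column stochastic and $Q\pi=\pi$, then Cauchy–Schwarz also gives $(Qv)_i^2\le\pi_i\sum_kQ_{ik}v_k^2/\pi_k$. Dividing by $\pi_i$ and summing over $i$,

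$$|Qv|\le|v|. \tag{18}$$

*Diagonal entries at least $1/4$.* Let $\tilde P$ be the adjoint of $P$ for this inner product, that is, its time reversal. The lazy additive reversibilization is $U=\frac12I+\frac14(P+\tilde P)$. It is self-adjoint, stochastic and irreducible, with diagonal entries at least $1/2$ and $U\pi=\pi$. Its second eigenvalue $\lambda_2$ therefore lies in $[0,1)$.

If all $p_{ii}\ge1/4$, then (18) applies to $Q=(4P-I)/3$. Squaring and expanding it gives

$$|Pv|^2\le\tfrac12|v|^2+\tfrac12(Pv,v)=(Uv,v)\le\lambda_2|v|^2\qquad\text{whenever }(v,\pi)=0.$$

The subspace $(v,\pi)=\sum_iv_i=0$ is invariant under $P$ and contains $e_k-\pi$. Hence $\|P^te_k-\pi\|_1^2\le|P^t(e_k-\pi)|^2\le\lambda_2^t/\pi_k$, which is (4).

*Any aperiodic protocol.* Put $\beta_t=\max_k\pi_k\|P^te_k-\pi\|_1^2$. By (18) with $Q=P^t$, we have $\beta_t\le1-\pi^*<1$ for every $t$. If $P$ is aperiodic, the Perron–Frobenius theorem shows that $P^te_k\to\pi$ geometrically, so $\limsup_t\beta_t^{1/t}<1$. Thus $\lambda_2=\sup_{t\ge1}\beta_t^{1/t}$ is less than $1$ and satisfies (4).
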